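\documentclass[a4paper,11pt,DIV=11,oneside,headings=small,bibliography=totoc,abstract=true]{scrartcl}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\newcommand{\drm}{\mathrm{d}}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\Dmax}{D_{\mathrm{max}}}
\newcommand{\dc}{d_{\mathrm{comb}}}
\newcommand{\qmin}{q_{\mathrm{min}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\Inr}{Inr}
\DeclareMathOperator{\vol}{vol}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
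\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\title{On control sets, minimal time and optimal cost for the heat equation on discrete graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study cost-uniform $\alpha$-controllability, $0<\alpha<1$, of $\dot f=-Hf+\1_Du$, where $H$ is the possibly unbounded Laplacian of a connected weighted graph. We prove that this property holds in some time if and only if a capacitary lower density $\rho(D)$ is positive. The optimal cost $K_r(\alpha,T)$ of $L_r$-controls satisfies $T^{1-1/r}K_r(\alpha,T)\to(1-\alpha)/\sqrt{\rho(D)}$ as $T\to\infty$, and we determine the infimum of all control times. For bounded $H$ on graphs with uniformly subexponential growth and non-negative Ollivier sectional curvature, we estimate this infimum in terms of $\alpha$, the jump rates and the covering radius $R$ of $D$ alone. On $\Z^d$ the bound equals $\abs{\ln\alpha}/(2-2\cos\frac{\pi}{2R+1})$ and is attained for all $d$ and $R$.
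\\[1ex]
\textsf{\textbf{Mathematics Subject Classification (2020).}} 93B05, 93B07, 05C63, 35K05, 53C21
\\[1ex]
\textsf{\textbf{Keywords.}} controllability, control cost, minimal time, weighted graph, capacity, Ollivier curvature
\end{abstract}

\tableofcontents

\section{Introduction}

The heat equation on $\R^d$ is $0$-controllable exactly from thick sets \cite{EV18,WWZZ19}, and the dependence of the cost on time and geometry is well understood \cite{NTTV20}. On discrete graphs $0$-controllability may fail even for periodic control sets, so that one has to allow for a remainder. In this note we determine from which sets, and after how much time, a prescribed remainder can be reached, and what this costs for large times.

Let $H$ be the Laplacian of a weighted graph $(X,b,m)$ and $D\subseteq X$. We consider
\begin{equation}\label{eq:system}
\dot f(t)=-Hf(t)+\1_Du(t),\quad t>0,\qquad f(0)=f_0\in\ell_2(X,m). \tag{$H,D$}
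\end{equation}
Given $\alpha\in(0,1)$ and $r\in[1,\infty]$, we look for $T$ and $K$ such that every $f_0$ admits a control with
\begin{equation}\label{eq:goal}
\norm{u}_{L_r((0,T);\ell_2(D,m|_D))}\le K\norm{f_0}\qquad\text{and}\qquad\norm{f(T)}\le\alpha\norm{f_0}.
\end{equation}
M\"unch, Seifert, Stollmann and Tautenhahn \cite[Theorem~3.2]{MSST26} showed that such $T$ and $K$ exist if $H$ and $m$ are bounded and $D$ is relatively dense in the length metric. They also proved a partial converse, for the combinatorial metric and sufficiently small $\alpha$. Their proof rests on the low energy uncertainty principle of \cite{LSS20}. For a set of covering radius $R$ in $\Z^d$, it leads to a time of order $R^{d+1}\ln(R/\alpha)$ and a cost of order $R^{d+1}T^{1/r-1}$.

Lenz and Stollmann \cite{LS26} have since obtained low energy uncertainty principles under much weaker assumptions, for sets which are thick with respect to a decomposition satisfying Poincar\'e inequalities. See also \cite{Pes08} for the related sampling theory. Bourroux, Jaming and Wang \cite{BJW26} treat Schr\"odinger operators on $h\Z^d$ for small $h$. They obtain a remainder $\euler^{-CT/h^2}$ for control sets containing a macroscopic cube in each cell, which excludes sets of isolated vertices. The Schr\"odinger equation on graphs is studied in \cite{WZ25}.

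We improve \cite[Theorem~3.2]{MSST26} in three respects.

First, we drop both boundedness assumptions and replace relative denseness by a condition which is necessary and sufficient: a lower density $\rho(D)$, defined by means of capacities, has to be positive. For bounded $H$ this is the lower density of $D$ along F\o lner sets. The same number gives the exact leading term of the optimal cost as $T\to\infty$.

Second, we show that the infimum of all control times is $\abs{\ln\alpha}/E_D$, where $E_D$ is the lowest energy of approximate eigenfunctions vanishing on $D$.

Third, for bounded $H$ on graphs with uniformly subexponential growth and non-negative Ollivier sectional curvature, we prove
\[
E_D\ge q_*\Bigl(1-\cos\frac{\pi}{2R+1}\Bigr),
\]
where $R$ is the combinatorial covering radius of $D$ and $q_*$ depends only on the jump rates. Neither volume nor dimension enters, and on $\Z^d$ equality occurs for all $d$ and $R$. On $\Z^d$ we also show that a time of order $R^2$ and a cost of order $R^{d/2}T^{1/r-1}$ can be achieved simultaneously, and that both exponents of $R$ are optimal. For $d\ge3$ this time scale is out of reach of uncertainty principles that only use the energy of a function, see Remark~\ref{rem:energy}.

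Several classical ideas enter the proofs. We use the duality with weak observability from \cite{TWX20,EGST24}, logarithmic convexity \cite{AN67}, and level set arguments due to Maz'ya \cite{Maz11} and Dodziuk \cite{Dod84}; see \cite{HMW24} for capacities on graphs. The definition of $E_D$ is modelled on the Hautus test \cite{Hau69}, whose relation to stabilizability in infinite dimensions is studied in \cite{KWY25}. The curvature bound follows from a maximum principle on the set of edges. It is a discrete relative of the Zhong--Yang gradient estimate \cite{ZY84} and of Beurling's sampling theorem, cf.\ \cite{OU12}. For a Zhong--Yang type bound on the spectral gap of a graph see \cite{CLW19}.

Section~\ref{sec:graphs} fixes the notation, Section~\ref{sec:results} contains the statements, and Section~\ref{sec:proofs} their proofs.

\section{Weighted graphs and Laplacians}\label{sec:graphs}

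\paragraph{Graphs and metrics}
A weighted graph $(X,b,m)$ consists of a countable set $X$ with at least two points, a function $m\colon X\to(0,\infty)$, regarded as a measure, and a symmetric function $b\colon X\times X\to[0,\infty)$ with zero diagonal and summable rows. We write $x\sim y$ if $b(x,y)>0$ and always assume that the graph is connected. The \emph{jump rates} are $q(x,y):=b(x,y)/m(x)$, and we set
\[
\qmin:=\inf_{x\sim y}q(x,y),\qquad q_*:=\inf_{x\sim y}\bigl(q(x,y)+q(y,x)\bigr).
\]
Assigning to each edge the length $1$ or the length $1/b(x,y)$ yields the path distances $\dc$ and $d_L$, respectively. The \emph{covering radius} of $D$ is the supremum of the distance to $D$, and $D$ is \emph{relatively dense} if it is finite. The following conditions are imposed only where stated.
\begin{enumerate}
\item[(B)] $\Dmax:=\sup_x\sum_yq(x,y)<\infty$.
\item[(M)] $\sup_xm(x)<\infty$.
\item[(G)] $C_\epsilon:=\sup_x m(x)^{-1}\sum_y\euler^{-\epsilon\dc(x,y)}m(y)<\infty$ for every $\epsilon>0$.
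\end{enumerate}
Condition (G) is uniformly subexponential growth in the sense of \cite{Stu93}. Graphs with $m=1$ and $b\in\{0,1\}$, such as $\Z^d$, are said to have \emph{standard weights}.

\paragraph{The Laplacian}
We denote the norm of $\ell_2(X,m)$ and of $\ell_2(D,m|_D)$ by $\norm{\cdot}$. Let $Q$ be the closure in $\ell_2(X,m)$ of the form
\[
Q(f)=\frac12\sum_{x,y\in X}b(x,y)\abs{f(x)-f(y)}^2
\]
on the finitely supported functions. Let $H\ge0$ be the associated self-adjoint operator and $S_t:=\euler^{-tH}$, cf.\ \cite{KLW21}. Under (B), the operator $Hf(x)=\sum_yq(x,y)(f(x)-f(y))$ is bounded on $\ell_2(X,m)$ and on $\ell_\infty(X)$, and $S_t$ is a contraction on both spaces. For $D\subsetneq X$ and $\Omega:=X\setminus D$ we put
\[
\lambda_\Omega:=\inf\{Q(f):\norm f=1,\ f|_D=0\},\qquad
\Ch(\Omega):=\inf_{\emptyset\ne W\subseteq\Omega\text{ finite}}\frac{b(W,W^c)}{m(W)},
\]
where $b(W,W^c):=\sum_{x\in W,\,y\notin W}b(x,y)$.

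\paragraph{Capacity and density}
For finite sets $W\subseteq V\subseteq X$ let
\[
\capa(W,V):=\inf\{Q(g): g=1\text{ on }W,\ g=0\text{ on }X\setminus V\}.
\]
\begin{definition}
The \emph{lower density} of $D\subseteq X$ is
\[
\rho(D):=\lim_{\epsilon\downarrow0}\ \inf\Bigl\{\frac{m(D\cap V)}{m(W)}:\ \emptyset\ne W\subseteq V\text{ finite},\ \capa(W,V)\le\epsilon\,m(W)\Bigr\}.
\]
\end{definition}
Throughout, $\inf\emptyset=\infty$, $1/0=\infty$ and $1/\infty=0$. By Lemma~\ref{lem:density} below, $\rho(D)\in[0,1]$ if $\inf\sigma(H)=0$, and $\rho(D)=\infty$ otherwise. The lemma also shows that under (B)
\begin{equation}\label{eq:folner}
\rho(D)=\lim_{\epsilon\downarrow0}\ \inf\Bigl\{\frac{m(D\cap W)}{m(W)}:\ \emptyset\ne W\text{ finite},\ b(W,W^c)\le\epsilon\,m(W)\Bigr\}.
\end{equation}

\paragraph{Curvature}
Assume (B). A \emph{transport plan} for an edge $x\sim y$ is a function $c\colon X\times X\to[0,\infty)$ with $c(x,y)=0$ and
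\begin{equation}\label{eq:plan}
\sum_{y'}c(x',y')=q(x,x')\quad(x'\ne x),\qquad\sum_{x'}c(x',y')=q(y,y')\quad(y'\ne y).
\end{equation}
Its total mass is at most $2\Dmax$. The graph has \emph{non-negative Ollivier curvature} if every edge has a plan with $\sum c(x',y')(\dc(x',y')-1)\le0$, cf.\ \cite{Mun19}. It has \emph{non-negative (Ollivier) sectional curvature} if every edge has a plan supported in $\{\dc(x',y')\le1\}$, cf.\ \cite{Mun23}. For example, Cayley graphs of finitely generated abelian groups with standard weights satisfy (B) and (G) and have $q_*=2$. They have non-negative sectional curvature: put $c(x+s,y+s)=1$ for all generators $s$.

\section{Main results}\label{sec:results}

In all statements $\alpha\in(0,1)$, $r\in[1,\infty]$ and $1/r+1/r'=1$.

\subsection{Controllability and its cost}

The operator $\1_D$ in \eqref{eq:system} is the extension by zero, and solutions are given by $f(t)=S_tf_0+\int_0^tS_{t-s}\1_Du(s)\,\drm s$.

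\begin{definition}
Problem \eqref{eq:system} is \emph{$(\alpha,T,r,K)$-controllable} if for each $f_0\in\ell_2(X,m)$ some control $u$ satisfies \eqref{eq:goal}. The \emph{optimal cost} $K_r(\alpha,T)\in[0,\infty]$ is the infimum of all such $K$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $D\subseteq X$. There are $T>0$ and $K\ge0$ for which \eqref{eq:system} is $(\alpha,T,r,K)$-controllable if and only if $\rho(D)>0$. Moreover,
\[
\lim_{T\to\infty}T^{1/r'}K_r(\alpha,T)=\inf_{T>0}T^{1/r'}K_r(\alpha,T)=\frac{1-\alpha}{\sqrt{\rho(D)}}.
\]
\end{theorem}

For bounded Laplacians the criterion is isoperimetric, and all constants can be made explicit.

\begin{theorem}\label{thm:bounded}
Assume \textup{(B)}, and let $D\subsetneq X$ and $\Omega=X\setminus D$. Then the conditions $\rho(D)>0$, $\Ch(\Omega)>0$ and $\lambda_\Omega>0$ are equivalent. If $\tau\in(0,\infty)$ satisfies $\lambda_\Omega\ge1/\tau$, then for all $T>\tau\abs{\ln\alpha}$
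\[
K_r(\alpha,T)\le\frac{(1-\alpha)\bigl(1+\sqrt{\Dmax\tau}\bigr)}{1-\sqrt{\tau\abs{\ln\alpha}/T}}\;T^{-1/r'}.
\]
\end{theorem}

\begin{remark}\label{rem:compare}
Assume (B) and (M), and let $D\subsetneq X$ be $d_L$-relatively dense. It is shown in \cite{LSS20} that $\lambda_\Omega\ge1/\tau$ for $\tau=\Inr(\Omega)\vol(\Inr(\Omega))$. Here $\Inr(\Omega)$ is the $d_L$-inradius of $\Omega$, and $\vol(s)<\infty$ is the supremum of the measures of closed $d_L$-balls of radius $s$. Thus Theorem~\ref{thm:bounded} contains \cite[Theorem~3.2]{MSST26}. The estimate in \cite[Theorem~3.3]{MSST26} needs $T>2\tau\ln((\kappa+1)/\alpha)$ and gives a cost of at least $\kappa T^{-1/r'}$, where $\kappa=8\norm{H+1}^2\tau$. Theorem~\ref{thm:bounded} removes the term $\ln(\kappa+1)$ from the time. For $T\ge4\tau\abs{\ln\alpha}$ it replaces $\kappa$ in the cost by $2(1+\sqrt{\Dmax\tau})$.
\end{remark}

\subsection{The minimal control time}

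We set
\[
\Sigma(D):=\Bigl\{E\ge0:\ \inf_{f\in\dom H,\ \norm f=1}\bigl(\norm{(H-E)f}+\norm{f|_D}\bigr)=0\Bigr\},\qquad E_D:=\inf\Sigma(D).
\]

\begin{theorem}\label{thm:time}
Let $D\subseteq X$ and $T>0$. Then $K_r(\alpha,T)<\infty$ if $\alpha>\euler^{-TE_D}$, and $K_r(\alpha,T)=\infty$ if $\alpha<\euler^{-TE_D}$. Hence
\[
T_*(\alpha,D):=\inf\{T>0:K_r(\alpha,T)<\infty\}=\frac{\abs{\ln\alpha}}{E_D}.
\]
\end{theorem}

We make no claim about the case $\alpha=\euler^{-TE_D}$. By Theorem~\ref{thm:main}, $E_D>0$ if and only if $\rho(D)>0$.

\subsection{Control times under non-negative curvature}

\begin{theorem}\label{thm:curv}
Assume \textup{(B)} and \textup{(G)}, and let $D\subseteq X$ have $\dc$-covering radius at most $R\in\N$.
\begin{enumerate}[(a)]
\item If the graph has non-negative sectional curvature and $q_*>0$, then
\[
T_*(\alpha,D)\le\frac{\abs{\ln\alpha}}{q_*\bigl(1-\cos\frac{\pi}{2R+1}\bigr)}.
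\]
\item If the graph has non-negative Ollivier curvature and $\qmin>0$, then
\[
T_*(\alpha,D)\le\frac{2\euler R^2}{\qmin}\abs{\ln\alpha}.
\]
\end{enumerate}
\end{theorem}

The constants in (B) and (G) do not enter these bounds. If $b\in\{0,1\}$ and $m$ is the number of neighbours and is bounded, then (G) is a consequence of non-negative Ollivier curvature \cite{Zho26}; we do not use this fact. The proof of Theorem~\ref{thm:curv} gives no explicit cost. On the lattice we can say more.

\begin{theorem}\label{thm:lattice}
Let $X=\Z^d$ with standard weights, let $R\in\N$, and let $\mathcal D_R$ be the family of subsets with covering radius at most $R$.
\begin{enumerate}[(a)]
\item We have
\[
\max_{D\in\mathcal D_R}T_*(\alpha,D)=\frac{\abs{\ln\alpha}}{2-2\cos\frac{\pi}{2R+1}}.
\]
\item For $T>60\,d^2(2R+1)^2\max\{1,\abs{\ln\alpha}\}$ we have
\[
(R/d)^{d/2}\le\sup_{D\in\mathcal D_R}\frac{T^{1/r'}K_r(\alpha,T)}{1-\alpha}\le4(2R+1)^{d/2}.
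\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:energy}
An uncertainty principle of the form ``$Q(f)\le E\norm f^2$ implies $\norm f\le C\norm{f|_D}$'', as in \cite{LS26}, forces $E\le\lambda_\Omega$. For $D=(k\Z)^d$ with $k\ge2$, testing with the indicator function of $W\setminus D$ for large cubes $W$ gives $\lambda_\Omega\le2d/(k^d-1)$. On the other hand, Theorems~\ref{thm:time} and \ref{thm:lattice} give $E_D\ge2-2\cos\frac{\pi}{dk+1}$, which is of order $k^{-2}$.
\end{remark}

\subsection{The role of relative denseness}

In \cite[Theorem~3.6]{MSST26}, $\dc$-relative denseness is shown to be necessary when $\alpha<\euler^{-\Dmax T}$. Under (G) this restriction on $\alpha$ can be dropped.

\begin{proposition}\label{prop:dense}
Assume \textup{(B)} and \textup{(G)}. If $\rho(D)>0$, then $D$ is $\dc$-relatively dense.
\end{proposition}

In general, relative denseness does not characterize controllability, even under (B) and (M). Join the root of an infinite binary tree to $0\in\Z$ by an edge, use standard weights, and let $D=\Z$. Then $\Ch(\Omega)>0$, but $D$ is not relatively dense in either metric. Next, attach to each $n\in\Z$ a new vertex by an edge of weight $1/(1+\abs n)$, with $m=1$. Then $D=\Z$ has $\dc$-covering radius $1$, but $\Ch(\Omega)=0$.

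\subsection{Consequences for stabilization}

Call $\omega>0$ an \emph{attainable rate} if there are $M,K\ge0$ such that every $f_0$ admits a control with $\norm u_{L_r((0,\infty);\ell_2(D,m|_D))}\le K\norm{f_0}$ and $\norm{f(t)}\le M\euler^{-\omega t}\norm{f_0}$ for all $t\ge0$.

\begin{corollary}\label{cor:stab}
Let $D\subseteq X$. An attainable rate exists if and only if $\rho(D)>0$. In this case the supremum of all attainable rates is $E_D$, and the feedback $u(t)=-f(t)|_D$ is exponentially stabilizing.
\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:bounded}}

We work with the weak observability estimate
\begin{equation}\label{eq:obs}
\norm{S_T\varphi}\le K\norm{(S_{(\cdot)}\varphi)|_D}_{L_{r'}((0,T);\ell_2(D,m|_D))}+\alpha\norm\varphi,\qquad\varphi\in\ell_2(X,m).
\end{equation}
The following form of the duality in \cite{TWX20,EGST24} suffices for us.

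\begin{lemma}\label{lem:dual}
If \eqref{eq:system} is $(\alpha,T,r,K)$-controllable, then \eqref{eq:obs} holds. If \eqref{eq:obs} holds, then \eqref{eq:system} is $(\alpha',T,r,K)$-controllable for every $\alpha'>\alpha$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the convex set of all $g-\int_0^TS_{T-s}\1_Du(s)\,\drm s$ with $\norm g\le\alpha$ and $\norm u_{L_r}\le K$. Controllability means that $S_Tf_0\in\mathcal C$ for all unit vectors $f_0$. The support function of $\mathcal C$ is the right-hand side of \eqref{eq:obs}. By the Hahn--Banach theorem, \eqref{eq:obs} therefore means that $S_Tf_0\in\overline{\mathcal C}$ for all unit vectors $f_0$.
\end{proof}

Next we identify $\rho(D)$ as the best constant in the uncertainty principle at vanishing energy.

\begin{lemma}\label{lem:density}
For every $D\subseteq X$,
\[
\rho(D)=\rho_0:=\lim_{\epsilon\downarrow0}\ \inf\{\norm{f|_D}^2:\ f\in\dom Q,\ \norm f=1,\ Q(f)\le\epsilon\}.
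\]
Under \textup{(B)}, formula \eqref{eq:folner} holds.
\end{lemma}

\begin{proof}
Suppose that $\capa(W,V)\le\epsilon m(W)$ with $W\neq\emptyset$. By truncation there is $g$ with $1_W\le g\le1_V$ and $Q(g)\le2\epsilon m(W)\le2\epsilon\norm g^2$. Since $\norm{g|_D}^2/\norm g^2\le m(D\cap V)/m(W)$, we get $\rho_0\le\rho(D)$.

For the converse let $\rho_0<s<\infty$ and $\delta>0$. The finitely supported functions form a core for $Q$, and $Q(\abs f)\le Q(f)$. Hence there is a finitely supported $f\ge0$ with
\begin{equation}\label{eq:test}
\norm f=1,\qquad Q(f)<\delta,\qquad\norm{f|_D}^2<s.
\end{equation}
Fix $\beta>1$. For $k\in\Z$ put $W_k:=\{f>\beta^k\}$ and $f_k:=\min\{(f-\beta^k)_+,\beta^{k+1}-\beta^k\}$. The function $f_k$ vanishes outside $W_k$ and equals $(\beta-1)\beta^k$ on $W_{k+1}$. Moreover, $\sum_k\abs{f_k(x)-f_k(y)}=\abs{f(x)-f(y)}$. Thus
\[
(\beta-1)^2\sum_k\beta^{2k}\capa(W_{k+1},W_k)\le\sum_kQ(f_k)\le Q(f)<\delta.
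\]
With $\gamma:=(1-\beta^{-2})^{-1}$, summing the geometric series gives $\gamma\beta^{-2}f^2\le\sum_k\beta^{2k}1_{W_k}\le\gamma f^2$. Consequently,
\[
\sum_k\beta^{2k}m(D\cap W_k)<\gamma s,\qquad\sum_k\beta^{2k}m(W_{k+1})\ge\gamma\beta^{-4}.
\]
If $\delta$ is so small that $\delta^{1/2}(\beta-1)^{-2}\le(\beta-1)\gamma s$, it follows that
\[
\sum_k\beta^{2k}\bigl(m(D\cap W_k)+\delta^{-1/2}\capa(W_{k+1},W_k)\bigr)<\beta\gamma s\le\beta^5s\sum_k\beta^{2k}m(W_{k+1}).
\]
Hence, for some $k$,
\[
m(D\cap W_k)+\delta^{-1/2}\capa(W_{k+1},W_k)<\beta^5s\,m(W_{k+1}).
\]
In particular $W_{k+1}\ne\emptyset$. Letting $\delta\to0$ yields $\rho(D)\le\beta^5s$, and therefore $\rho(D)\le\rho_0$.

Now assume (B) and denote the right-hand side of \eqref{eq:folner} by $\rho_1$. As $\capa(W,W)=b(W,W^c)$, we have $\rho(D)\le\rho_1$. For finitely supported $f\ge0$ and $V_t:=\{f^2>t\}$, the Cauchy--Schwarz inequality gives
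\begin{equation}\label{eq:coarea}
\int_0^\infty b(V_t,V_t^c)\,\drm t=\frac12\sum_{x,y}b(x,y)\abs{f(x)^2-f(y)^2}\le\sqrt{2\Dmax Q(f)}\,\norm f.
\end{equation}
If $f$ satisfies \eqref{eq:test}, then $\int_0^\infty m(V_t)\,\drm t=1$ and $\int_0^\infty m(D\cap V_t)\,\drm t<s$. So there is $t>0$ with
\[
m(D\cap V_t)+\delta^{-1/4}b(V_t,V_t^c)<\bigl(s+\sqrt{2\Dmax}\,\delta^{1/4}\bigr)m(V_t).
\]
Letting $\delta\to0$ and $s\to\rho_0$ shows $\rho_1\le\rho_0$.
\end{proof}

The next lemma replaces the usual splitting into high and low energies. A solution which has not decayed by the factor $\alpha$ must have small energy on average over time.

\begin{lemma}\label{lem:obs}
Let $a,\tau>0$ be such that
\begin{equation}\label{eq:UP}
\norm f\le a\norm{f|_D}+\sqrt{\tau Q(f)},\qquad f\in\dom Q.
\end{equation}
Then, for all $T>\tau\abs{\ln\alpha}$,
\[
K_r(\alpha,T)\le K:=\frac{(1-\alpha)\,a}{1-\sqrt{\tau\abs{\ln\alpha}/T}}\;T^{-1/r'}.
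\]
\end{lemma}

\begin{proof}
We first verify \eqref{eq:obs} with this $K$. Let $\norm\varphi=1$ and $g(t):=\norm{S_t\varphi}$. We may assume $g(T)>\alpha$. For $t>0$ put $N(t):=Q(S_t\varphi)/g(t)^2=-(\ln g)'(t)$. Then $\int_0^TN(t)\,\drm t\le\abs{\ln\alpha}$. Since $g$ is non-increasing, \eqref{eq:UP} yields
\[
a\norm{(S_t\varphi)|_D}\ge g(t)\bigl(1-\sqrt{\tau N(t)}\bigr)_+\ge g(T)\bigl(1-\sqrt{\tau N(t)}\bigr),\qquad0<t\le T.
\]
We integrate, applying H\"older's inequality on the left and the Cauchy--Schwarz inequality on the right:
\[
aT^{1/r}\norm{(S_{(\cdot)}\varphi)|_D}_{L_{r'}}\ge g(T)\bigl(T-\sqrt{\tau T\abs{\ln\alpha}}\bigr).
\]
As $g(T)\le1$, we have $g(T)-\alpha\le(1-\alpha)g(T)$, and \eqref{eq:obs} follows. Finally, we use this estimate for $\alpha_0<\alpha$ close to $\alpha$, apply Lemma~\ref{lem:dual}, and let $\alpha_0\uparrow\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
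Suppose that $\rho(D)<\infty$ and that \eqref{eq:system} is $(\alpha,T,r,K)$-controllable. By Lemma~\ref{lem:density} there are unit vectors $f_n$ with $Q(f_n)\to0$ and $\norm{f_n|_D}^2\to\rho(D)$. The spectral theorem and $(1-\euler^{-s})^2\le s$ give $\norm{S_tf_n-f_n}^2\le tQ(f_n)$. Inserting $f_n$ into \eqref{eq:obs}, we obtain in the limit
\[
1\le KT^{1/r'}\sqrt{\rho(D)}+\alpha.
\]
Hence $T^{1/r'}K_r(\alpha,T)\ge(1-\alpha)/\sqrt{\rho(D)}$ for all $T>0$. This is trivially true for $\rho(D)=\infty$, and it excludes controllability for $\rho(D)=0$.

Now let $\rho(D)>0$ and $a>\rho(D)^{-1/2}$. By Lemma~\ref{lem:density} there is $\epsilon>0$ such that $Q(f)\le\epsilon\norm f^2$ implies $\norm f\le a\norm{f|_D}$. Thus \eqref{eq:UP} holds with $\tau=1/\epsilon$, and Lemma~\ref{lem:obs} gives $\limsup_{T\to\infty}T^{1/r'}K_r(\alpha,T)\le(1-\alpha)a$. Letting $a\downarrow\rho(D)^{-1/2}$ completes the proof.
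\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Indicator functions show $\lambda_\Omega\le\Ch(\Omega)$. Applying \eqref{eq:coarea} to functions supported in $\Omega$ shows $\Ch(\Omega)\le\sqrt{2\Dmax\lambda_\Omega}$. If $\lambda_\Omega=0$, then $\rho(D)=0$ by Lemma~\ref{lem:density}.

Let $\lambda_\Omega\ge1/\tau$. For $f\ge0$ we have
\[
Q(1_Df)\le\sum_{x\in D}\sum_{y\in X}b(x,y)f(x)^2\le\Dmax\norm{f|_D}^2.
\]
The triangle inequality for $Q^{1/2}$ now gives
\[
\norm f\le\norm{f|_D}+\sqrt{\tau Q(1_\Omega f)}\le\bigl(1+\sqrt{\Dmax\tau}\bigr)\norm{f|_D}+\sqrt{\tau Q(f)}.
\]
Passing to $\abs f$ extends this to all $f$. Lemma~\ref{lem:obs} yields the cost estimate, and then $\rho(D)>0$ by Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}}

\begin{proof}
Let $E\in\Sigma(D)$, and choose unit vectors $f_n$ with $(H-E)f_n\to0$ and $f_n|_D\to0$. By the spectral theorem, $\norm{S_tf_n-\euler^{-tE}f_n}\le t\norm{(H-E)f_n}$. Therefore \eqref{eq:obs} implies $\euler^{-TE}\le\alpha$. By Lemma~\ref{lem:dual}, $K_r(\alpha,T)<\infty$ thus implies $\euler^{-TE_D}\le\alpha$.

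Conversely, let $\euler^{-TE_D}<\alpha_0<\alpha$. By Lemma~\ref{lem:dual} and H\"older's inequality, it suffices to prove \eqref{eq:obs} with $\alpha_0$ in place of $\alpha$, with $r'=1$ and with some $K$. If this fails, there are unit vectors $\varphi_n$ with
\[
\norm{S_T\varphi_n}\ge\alpha_0,\qquad\int_0^T\norm{(S_t\varphi_n)|_D}\,\drm t\le\frac1n.
\]
Consider the closed subspace
\[
\mathcal A:=\{\chi\in C_0([0,\infty)):\ \norm{(\chi(H)\varphi_n)|_D}\to0\}.
\]
It contains $\lambda\mapsto\int_s^t\euler^{-\sigma\lambda}\,\drm\sigma$ for $0<s<t\le T$. Dividing by $t-s$ and letting $s\uparrow t$, we see that it contains $\lambda\mapsto\euler^{-t\lambda}$ for $0<t\le T$. If a finite complex measure annihilates $\mathcal A$, then its Laplace transform vanishes on $(0,T]$. By analyticity the transform vanishes on the open right half-plane, so the measure is zero. Hence $\mathcal A=C_0([0,\infty))$.

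Along a subsequence, the spectral measures of $\varphi_n$ converge weakly-$*$ to a positive measure $\nu$ of mass at most $1$, and $\int\euler^{-2T\lambda}\,\drm\nu(\lambda)\ge\alpha_0^2$. Thus $\nu\ne0$, and $E:=\min\operatorname{supp}\nu$ satisfies $\euler^{-TE}\ge\alpha_0$. Given $\epsilon>0$, take a continuous $\chi$ supported in $[E-\epsilon,E+\epsilon]$ with $\chi(E)=1$. The vectors $f_n:=\chi(H)\varphi_n$ satisfy
\[
\norm{f_n}^2\to\int\abs\chi^2\,\drm\nu>0,\qquad\norm{f_n|_D}\to0,\qquad\norm{(H-E)f_n}\le\epsilon\norm{f_n}.
\]
So $E\in\Sigma(D)$, and $\euler^{-TE_D}\ge\alpha_0$, a contradiction.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:curv} and Theorem~\ref{thm:lattice}}

In order to use a maximum principle we pass from $\ell_2$ to $\ell_\infty$. This is done by a localization argument in the spirit of \cite{Sjo95,Stu93}.

\begin{lemma}\label{lem:infty}
Assume \textup{(B)} and \textup{(G)}, and let $E\in\Sigma(D)$ and $\delta>0$. Then there is a bounded function $h\colon X\to\R$, $h\ne0$, with $h|_D=0$ and $\norm{(H-E)h}_\infty\le\delta\norm h_\infty$.
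\end{lemma}

\begin{proof}
Choose $\epsilon>0$ with $\Dmax(\euler^\epsilon-1)\le\delta/2$ and set $w_z:=\euler^{-\epsilon\dc(z,\cdot)}$. For every $g\in\ell_2(X,m)$,
\begin{equation}\label{eq:loc}
\sum_zm(z)\norm{w_zg}_\infty^2\le\sum_x\abs{g(x)}^2\sum_zw_z(x)^2m(z)\le C_{2\epsilon}\norm g^2.
\end{equation}
Since $H$ is bounded, we may set an approximate eigenfunction to zero on $D$ and then take its real or imaginary part. This gives a real $f\in\ell_2(X,m)$ with $f|_D=0$ such that $g:=(H-E)f$ satisfies $C_{2\epsilon}\norm g^2<(\delta/2)^2\norm f^2$. By \eqref{eq:loc} there is $z\in X$ with $\norm{w_zg}_\infty<\frac\delta2\abs{f(z)}$.

The function $h:=w_zf$ is bounded, again by \eqref{eq:loc}, and $\norm h_\infty\ge\abs{f(z)}>0$. Moreover,
\[
(H-E)h(x)=w_z(x)g(x)+\sum_yq(x,y)\bigl(w_z(x)-w_z(y)\bigr)f(y).
\]
As $\abs{w_z(x)-w_z(y)}\le(\euler^\epsilon-1)w_z(y)$ for $x\sim y$, both terms are bounded by $\frac\delta2\norm h_\infty$.
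\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curv}\,(a)]
Let $E\in\Sigma(D)$ and $0<\theta<\pi/(2R+1)$. By Theorem~\ref{thm:time} it suffices to show $E\ge q_*(1-\cos\theta)$. The idea is to compare an approximate eigenfunction with the function $k\mapsto\sin(k\theta)$ on $\Z$, at an edge where its amplitude is maximal.

\emph{Step 1: The amplitude.} The ellipse
\[
\mathcal E:=\{(u,v)\in\R^2:\ u^2+v^2-2uv\cos\theta\le\sin^2\theta\}
\]
is the unit ball of a norm $\abs\cdot_\theta$ which is symmetric in $u$ and $v$. Its defining inequality can be written as $(u-v\cos\theta)^2\le(1-v^2)\sin^2\theta$. Hence $\mathcal E\subseteq[-1,1]^2$, and for $\abs s\le\pi/2$
\begin{equation}\label{eq:ellipse}
(u,\sin s)\in\mathcal E\quad\Longleftrightarrow\quad\sin(s-\theta)\le u\le\sin(s+\theta).
\end{equation}
The boundary of $\mathcal E$ is $\{(\sin(s+\theta),\sin s):s\in\R\}$.

Let $h_n$ be given by Lemma~\ref{lem:infty} with $\delta=1/n$, normalized by
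\[
\sup_{x\sim y}\abs{(h_n(x),h_n(y))}_\theta=1.
\]
Then $\abs{h_n}\le1$, and so $\norm{(H-E)h_n}_\infty\to0$. Put $\psi_n:=\arcsin h_n$. We have $\psi_n=0$ on $D$ and $R\theta<\pi/2$. Therefore \eqref{eq:ellipse} and induction on the distance to $D$ give
\begin{equation}\label{eq:psi}
\abs{\psi_n}\le R\theta<\frac\pi2-\frac\theta2\qquad\text{on }X.
\end{equation}
In particular $\abs{h_n}\le\cos(\theta/2)$, which is equivalent to $(h_n(x),h_n(x))\in\mathcal E$ for all $x$. Thus
\begin{equation}\label{eq:inE}
(h_n(x),h_n(y))\in\mathcal E\qquad\text{whenever }\dc(x,y)\le1.
\end{equation}

\emph{Step 2: Almost extremal edges.} Choose $x_n\sim y_n$ with $h_n(x_n)\ge h_n(y_n)$ and $\abs{(h_n(x_n),h_n(y_n))}_\theta\to1$. After passing to a subsequence, $\psi_n(x_n)\to s_1$ and $\psi_n(y_n)\to s_0$, where $s_1\ge s_0$. The point $(\sin s_1,\sin s_0)$ lies on the boundary of $\mathcal E$, so $\sin s_1=\sin(s_0\pm\theta)$ for one choice of the sign. By \eqref{eq:psi}, $\abs{s_1}+\abs{s_0\pm\theta}\le(2R+1)\theta<\pi$. This forces $s_1=s_0\pm\theta$, and hence $s_1=s_0+\theta$.

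Define the linear functional
\[
\Lambda(u,v):=\frac{u\cos s_0-v\cos s_1}{\sin\theta}.
\]
By \eqref{eq:psi}, it is increasing in $u$ and decreasing in $v$. The addition theorems give
\[
\Lambda(\sin(s+\theta),\sin s)=\cos(s-s_0),\qquad s\in\R.
\]
So $\Lambda\le1$ on $\mathcal E$ and $\Lambda(\sin s_1,\sin s_0)=1$. Set
\[
\Psi_n(x,y):=1-\Lambda(h_n(x),h_n(y)).
\]
Then $\Psi_n(x_n,y_n)\to0$, and $\Psi_n(x,y)\ge0$ for $\dc(x,y)\le1$ by \eqref{eq:inE}.

\emph{Step 3: Jumps along the edge.} If $\dc(y_n,y')\le1$, then $h_n(y')\ge\sin(\psi_n(y_n)-\theta)$ by \eqref{eq:ellipse} and \eqref{eq:inE}. Hence
\[
\Psi_n(y_n,y')\ge1-\cos(\psi_n(y_n)-\theta-s_0)\to1-\cos\theta.
\]
Likewise, if $\dc(x',x_n)\le1$, then $h_n(x')\le\sin(\psi_n(x_n)+\theta)$, and
\[
\Psi_n(x',x_n)\ge1-\cos(\psi_n(x_n)-s_0)\to1-\cos\theta.
\]
By linearity of $\Lambda$ we also have
\[
\Psi_n(y_n,x_n)=\Psi_n(y_n,y_n)+\Psi_n(x_n,x_n)-\Psi_n(x_n,y_n).
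\]
Altogether, there are numbers $\eta_n\to0$ such that for all $x',y'$ with $\dc(x',y')\le1$
\begin{equation}\label{eq:gain}
\Psi_n(x',y')\ge(1-\cos\theta-\eta_n)\bigl(1_{\{y_n\}}(x')+1_{\{x_n\}}(y')\bigr).
\end{equation}

\emph{Step 4: Conclusion.} Let $c_n$ be a transport plan for $x_n\sim y_n$ supported in $\{\dc\le1\}$. By \eqref{eq:plan},
\[
\sum_{x',y'}c_n(x',y')\bigl(\Psi_n(x',y')-\Psi_n(x_n,y_n)\bigr)=\Lambda\bigl(Hh_n(x_n),Hh_n(y_n)\bigr).
\]
The right-hand side converges to $E\Lambda(\sin s_1,\sin s_0)=E$. By \eqref{eq:gain} and \eqref{eq:plan}, the left-hand side is at least
\[
(1-\cos\theta-\eta_n)\bigl(q(x_n,y_n)+q(y_n,x_n)\bigr)-2\Dmax\Psi_n(x_n,y_n).
\]
Letting $n\to\infty$ gives $E\ge q_*(1-\cos\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curv}\,(b)]
The graph is locally finite because of (B) and $\qmin>0$. For locally finite graphs with non-negative Ollivier curvature, \cite[Theorem~2.5.1]{Mun19} states that
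\[
\abs{S_th(x)-S_th(y)}\le\frac{\dc(x,y)}{\sqrt{t\qmin}}\norm h_\infty\qquad(h\in\ell_\infty(X),\ t>0).
\]
Let $E\in\Sigma(D)$, and take $h$ from Lemma~\ref{lem:infty} with $\norm h_\infty=1$. Duhamel's formula gives $\norm{S_th-\euler^{-tE}h}_\infty\le t\delta$. For $x\in X$ choose $y\in D$ with $\dc(x,y)\le R$. Then
\[
\euler^{-tE}\abs{h(x)}=\euler^{-tE}\abs{h(x)-h(y)}\le\frac{R}{\sqrt{t\qmin}}+2t\delta.
\]
We take the supremum over $x$, let $\delta\to0$, and choose $t=\euler R^2/\qmin$. This gives $E\ge\qmin/(2\euler R^2)$, and Theorem~\ref{thm:time} yields the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Put $n:=2R+1$.

(a) The upper bound is Theorem~\ref{thm:curv}\,(a) with $q_*=2$. For equality take $D=n\Z\times\Z^{d-1}\in\mathcal D_R$. The function $h(x)=\sin(\pi x_1/n)$ vanishes on $D$ and solves $Hh=Eh$ with $E=2-2\cos(\pi/n)$. For $h_N:=h1_{[-N,N]^d}$, the quantity $\norm{h_N}^2$ is of order $N^d$, whereas $\norm{(H-E)h_N}^2=O(N^{d-1})$. Thus $E\in\Sigma(D)$, and Theorem~\ref{thm:time} applies.

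(b) For the lower bound let $k:=2\lfloor R/d\rfloor+1\ge R/d$ and $D:=(k\Z)^d\in\mathcal D_R$. Using large cubes in \eqref{eq:folner} we find $\rho(D)\le k^{-d}$, and the bound follows from Theorem~\ref{thm:main}.

For the upper bound let $D\in\mathcal D_R$, and tile $\Z^d$ by cubes $C$ with $n^d$ vertices. Each cube contains a point $p_C\in D$. Let $\nabla_j$ be the forward difference in direction $j$, and $\nabla_J:=\prod_{j\in J}\nabla_j$ for $J\subseteq\{1,\dots,d\}$. On an interval, the value of a function at a point equals its mean plus a linear combination of its differences with coefficients in $[-1,1]$. Applying this in each coordinate, we obtain for $x\in C$ and the mean $f_C$ of $f$ over $C$
\[
\abs{f(x)-f_C}\le\sum_{J\ne\emptyset}n^{\abs J-d}\sum_{y\in C}\abs{\nabla_Jf(y)}\le\sum_{J\ne\emptyset}n^{\abs J-d/2}\norm{(\nabla_Jf)|_C}.
\]
We use this for $x$ and for $p_C$, and take the $\ell_2$-norm over all $x$ and $C$:
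\[
\norm f\le n^{d/2}\norm{f|_D}+2\sum_{J\ne\emptyset}n^{\abs J}\norm{\nabla_Jf}.
\]
Since $H=\sum_j\nabla_j^*\nabla_j$ with commuting terms and $\sup_{\lambda\ge0}\sqrt\lambda\,\euler^{-\sigma\lambda}=(2\euler\sigma)^{-1/2}$, we have $\norm{\nabla_JS_\sigma}\le(2\euler\sigma)^{-\abs J/2}$. For $\sigma:=30d^2n^2$ it follows that
\[
2\sum_{J\ne\emptyset}n^{\abs J}\norm{\nabla_JS_\sigma}\le2\Bigl(\bigl(1+\tfrac1{12d}\bigr)^d-1\Bigr)\le2(\euler^{1/12}-1)\le\frac1{2\euler}.
\]
Hence
\begin{equation}\label{eq:sample}
\norm{S_\sigma f}\le n^{d/2}\norm{(S_\sigma f)|_D}+\frac1{2\euler}\norm f.
\end{equation}

Now let $T>2\sigma\max\{1,\abs{\ln\alpha}\}$, $\norm\varphi=1$ and $g(t):=\norm{S_t\varphi}$, and assume $g(T)>\alpha$. By the spectral theorem and H\"older's inequality, $\ln g$ is convex, and $\ln g(0)=0$. For $t\in[T/2,T]$ this gives
\[
g(t-\sigma)\le g(t)^{1-\sigma/t}\le\alpha^{-\sigma/t}g(t)\le\euler\,g(t).
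\]
Applying \eqref{eq:sample} to $f=S_{t-\sigma}\varphi$, we get $g(T)\le g(t)\le2n^{d/2}\norm{(S_t\varphi)|_D}$. Integration over $[T/2,T]$, H\"older's inequality and $g(T)-\alpha\le(1-\alpha)g(T)$ yield \eqref{eq:obs} with $K=4(1-\alpha)n^{d/2}T^{-1/r'}$. The condition on $T$ is open in $\alpha$, so we can conclude as in the proof of Lemma~\ref{lem:obs}.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:dense} and Corollary~\ref{cor:stab}}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Let $\epsilon>0$. By (G), $w_z=\euler^{-\epsilon\dc(z,\cdot)}$ belongs to $\ell_2(X,m)$, and $\norm{w_z}^2\ge m(z)$. Moreover,
\[
Q(w_z)\le\Dmax(\euler^\epsilon-1)^2\norm{w_z}^2,\qquad\norm{w_z|_D}^2\le C_\epsilon\euler^{-\epsilon\dc(z,D)}\norm{w_z}^2.
\]
If $\dc(\cdot,D)$ is unbounded, we first let $\dc(z,D)\to\infty$ and then $\epsilon\to0$. Lemma~\ref{lem:density} gives $\rho(D)=0$.
\end{proof}

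\begin{proof}[Proof of Corollary~\ref{cor:stab}]
Let $0<\omega<E_D$. By Theorem~\ref{thm:time}, \eqref{eq:system} is $(\euler^{-\omega},1,r,K)$-controllable for some $K$. Apply such controls successively on the intervals $[k,k+1]$, $k\in\N_0$. The resulting control has norm at most $K(1-\euler^{-\omega})^{-1}\norm{f_0}$, and $\norm{f(t)}\le(1+K)\euler^{-\omega k}\norm{f_0}$ on $[k,k+1]$. So $\omega$ is attainable.

Conversely, if $\omega$ is attainable, then $K_r(M\euler^{-\omega T},T)<\infty$ for large $T$. Theorem~\ref{thm:time} gives $M\euler^{-\omega T}\ge\euler^{-TE_D}$ for these $T$, that is, $\omega\le E_D$. As $E_D>0$ is equivalent to $\rho(D)>0$, this proves the statements on attainable rates.

Finally, if $\rho(D)>0$, then \eqref{eq:UP} holds for some $a$ and $\tau$, as seen in the proof of Theorem~\ref{thm:main}. Thus $Q(f)+\norm{f|_D}^2\ge\norm f^2/(a^2+\tau)$, and the closed-loop semigroup $\euler^{-t(H+1_D)}$ decays exponentially.
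\end{proof}

\end{document}
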